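\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}

\def\K{\mathbb K}\def\R{\mathbb R}\def\C{\mathbb C}
\def\la{\lambda}
\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cH{\mathcal H}
\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\cV{\mathcal V}\def\cW{\mathcal W}\def\cX{\mathcal X}
\def\adm{\Lambda\text{\rm -adm}_h}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}

\title{The distance to $\Lambda$-admissible subspaces, angle by angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

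\begin{document}
\maketitle

\begin{abstract}
The $\Lambda$-admissible subspaces of a self-adjoint matrix are the $h$-dimensional subspaces lying between two dominant eigenspaces $\cX_j\subset\cX_k$. Arrieta Zuccalli and Massey bounded the distance from a generic subspace $\cT$ to this class by $\|\sin\Theta(\cX_j,\cT)\|+\|\sin\Theta(\cX_k,\cT)\|$. We show that, whenever $\dim\cT\ge h$, a single admissible subspace has all its principal angles with $\cT$ bounded by an explicit selection of $h$ angles from these two lists. In the operator norm this gives the exact distance, which is the larger of two sines. If $\dim\cT=h$ and the earlier bound is at most $1$ in the operator norm, our bound is the best possible function of the two lists, for every unitarily invariant norm. We also find the exact rate at which subspace iteration approaches the class (for positive semidefinite matrices and generic starting subspaces), sharpen a residual bound for Ritz subspaces under one-sided gap conditions, and compute the condition number of the class in every Schatten norm.
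\end{abstract}

\section{Introduction}

A self-adjoint matrix $A$ with eigenvalues $\la_1\ge\dots\ge\la_n$ is often replaced by a compression $P_\cT AP_\cT$ of small rank $h$. The subspace $\cT$ is usually judged by its angles with the dominant eigenspace $\cX_h$. This criterion is too demanding when $\la_h$ belongs to a cluster $\la_{j+1}\ge\dots\ge\la_k$ with $j<h<k$, because $\cX_h$ is then ill-conditioned or not even unique. Building on \cite{Ma21,Ma24}, Arrieta Zuccalli and Massey \cite{AM} proposed to compare $\cT$ with the whole class
\[
\adm(A)=\{\cS:\ \dim\cS=h,\ \cX_j\subset\cS\subset\cX_k\}.
\]
For a unitarily invariant norm, let $d(\adm(A),\cT)$ be the least value of $\|\sin\Theta(\cS,\cT)\|$ on this class. Their central estimate \cite[Theorem 4.2]{AM} is
\begin{equation}\label{old}
d(\adm(A),\cT)\le\|\sin\Theta(\cX_j,\cT)\|+\|\sin\Theta(\cX_k,\cT)\|.
\end{equation}
It holds when $\dim\cT\ge h$ and no principal angle between $\cX_k$ and $\cT$ equals $\pi/2$. Their results on iterative methods, Ritz subspaces and conditioning are all derived from it.

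Our main result replaces \eqref{old} by a bound for each angle. Let $\alpha_1\le\dots\le\alpha_j$ be the principal angles between $\cX_j$ and $\cT$, and let $\beta_1\le\beta_2\le\cdots$ be those between $\cX_k$ and $\cT$. Assuming only $\dim\cT\ge h$, we find $\cS\in\adm(A)$ such that
\begin{equation}\label{intro1}
\theta(\cS,\cT)\le(\alpha_1,\dots,\alpha_j,\beta_{j+1},\dots,\beta_h)^\uparrow\qquad\text{entry by entry},
\end{equation}
where the arrow denotes non-decreasing rearrangement. The two lists are thus merged instead of added, and only $h-j$ of the angles $\beta_i$ take part. Inequality \eqref{intro1} implies \eqref{old}. In the operator norm it yields the identity
\begin{equation}\label{intro2}
d_\op(\adm(A),\cT)=\max\{\sin\alpha_j,\ \sin\beta_h\}.
\end{equation}
Combining \eqref{intro1} with interlacing gives a vector $\gamma$ of bounds for the $h$ angles. We prove that $\|\sin\gamma\|$ is exactly the largest distance compatible with the two lists, for every unitarily invariant norm, provided that $\sin\alpha_j+\sin\beta_h\le\sin\beta_{h+1}$. When $\dim\cT=h$ we put $\beta_{h+1}=\pi/2$, and the proviso says that the right-hand side of \eqref{old} is at most $1$ in the operator norm.

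We then return to the three applications in \cite{AM}. For $A\ge0$ and a generic starting subspace of dimension $r$, with $h\le r\le n-k$, subspace iteration approaches the class at the exact rate $\max\{\la_{r+1}/\la_j,\ \la_{k+r-h+1}/\la_h\}$. For Ritz subspaces satisfying one-sided gap conditions we obtain a $\sin\Theta$ theorem with a single term. Finally, the condition number of the class in the Schatten $p$-norm is $2^{-1/p}/\min\{\la_j-\la_{j+1},\la_k-\la_{k+1}\}$, whereas \cite{AM} bounds it by the sum of the two inverse gaps.

The class $\adm(A)$ is a Schubert variety, and nearest points on such varieties have been studied before. Ye and Lim \cite{YL} treat the case in which only one of the two inclusions is imposed. With both inclusions, Lai, Lim and Ye \cite[Corollary 4.7]{LLY} find the nearest point in the Frobenius norm; see also \cite{FHR}. The Frobenius-norm consequence of \eqref{intro1} can be deduced from their solution by interlacing, but their nearest point need not satisfy \eqref{intro1} (Example \ref{ex1}). Identity \eqref{intro2} is an analogue for subspaces of the completion theorem of Parrott \cite{Pa} and Davis, Kahan and Weinberger \cite{DKW}. Individual singular values of matrix completions are studied in \cite{GRSW}. Our starting tool, the extension of a subspace on which an indefinite form is negative, is classical. The additional step is to choose the extension so that the larger Ritz values do not move (Lemma \ref{step}).

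Section \ref{prelim} fixes the notation. The results are stated in Section \ref{main}, illustrated in Section \ref{examples} and proved in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{General notation}

We work over $\K=\R$ or $\C$. The Euclidean length of a vector $v$ is $|v|$, and $P_\cV$ is the orthogonal projection onto $\cV$. The symbol $\oplus$ is reserved for orthogonal sums. Inequalities between real vectors, and functions of them, are taken entry by entry. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

A unitarily invariant norm (u.i.n.) $\|\cdot\|$ on $\K^{n\times n}$ is applied to smaller matrices by padding with zeros. For a real vector $z$ we put $\|z\|=\|\diag(z)\|$. The operator norm is $\|\cdot\|_\op$. For non-negative vectors, $z\prec_w y$ means that for every $\ell$ the sum of the $\ell$ largest entries of $z$ is at most the corresponding sum for $y$. This holds if and only if $\|z\|\le\|y\|$ for every u.i.n. \cite[Chapter IV]{Bh}.

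\subsection{Compressions and principal angles}

For a self-adjoint operator $M$ and a subspace $\cV$, let $M_\cV=P_\cV M|_\cV$. Its eigenvalues in \emph{non-decreasing} order form the vector $\mu(M_\cV)$ of Ritz values. For a finite list $z$ of real numbers put $N_z(\tau)=\#\{i:z_i>\tau\}$. We need Cauchy's interlacing theorem and its converse.

\begin{teo}[Cauchy; Fan and Pall \cite{FP}]\label{FP}
Let $M$ be self-adjoint on an $m$-dimensional space over $\K$, with eigenvalues $y_1\le\dots\le y_m$. Let $z_1\le\dots\le z_l$, where $l\le m$. There is an $l$-dimensional subspace $\cV$ with $\mu(M_\cV)=z$ if and only if $y_i\le z_i\le y_{i+m-l}$ for $1\le i\le l$. An equivalent condition is that $0\le N_y(\tau)-N_z(\tau)\le m-l$ for all $\tau\in\R$.
\end{teo}

Let $L$ be self-adjoint on $\cE\oplus\cD$, with $L_\cE$ positive definite. The Schur complement $L/\cE$ is the self-adjoint operator on $\cD$ given by
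\begin{equation}\label{schur}
\langle (L/\cE)v,v\rangle=\min_{e\in\cE}\langle L(e+v),e+v\rangle .
\end{equation}
The operator $L$ is congruent to $L_\cE\oplus(L/\cE)$, and $\det L=\det L_\cE\,\det(L/\cE)$. By \eqref{schur}, we have $L_{\cE\oplus\cD'}/\cE=(L/\cE)_{\cD'}$ for $\cD'\subset\cD$. Determinants on the zero space equal $1$.

For subspaces $\cV,\cT\subset\K^n$ of dimensions $l$ and $t$, define the non-decreasing vector $\theta(\cV,\cT)\in[0,\pi/2]^l$ by
\begin{equation}\label{angles}
\sin^2\theta(\cV,\cT)=\mu\big((I-P_\cT)_\cV\big).
\end{equation}
Its first $\min\{l,t\}$ entries are the principal angles. They are symmetric in $\cV$ and $\cT$, and they form the diagonal of $\Theta(\cV,\cT)$. Any remaining entries equal $\pi/2$. If $l\le t$, then $\|\sin\Theta(\cV,\cT)\|=\|(I-P_\cT)P_\cV\|$. If $l=t$, the operator norm of this matrix is $\|P_\cV-P_\cT\|_\op$.

\subsection{$\Lambda$-admissible subspaces}

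\begin{nota}\label{nota}
The following setting is used in the rest of the paper.
\begin{enumerate}
\item $A\in\K^{n\times n}$ is self-adjoint, with eigenvalues $\la_1\ge\dots\ge\la_n$ and corresponding orthonormal eigenvectors $x_1,\dots,x_n$. We put $\cX_l=\spn\{x_1,\dots,x_l\}$ and $\la_0=\infty$.
\item The indices $0\le j<h<k<n$ satisfy $\la_j>\la_{j+1}$ and $\la_k>\la_{k+1}$. The compact class $\adm(A)$ and the distance $d$ are as in the Introduction. We write $d_\op$ when the norm is the operator norm.
\item Given a subspace $\cT$ with $t=\dim\cT\ge h$, we put $\alpha=\theta(\cX_j,\cT)\in\R^j$ and $\beta=\theta(\cX_k,\cT)\in\R^k$, with the convention $\alpha_i=0$ for $i\le0$. We define $\eta,\gamma\in\R^h$ by
\[
\eta=(\alpha_1,\dots,\alpha_j,\beta_{j+1},\dots,\beta_h)^\uparrow,\qquad
\gamma_i=\min\{\eta_i,\ \beta_{i+k-h}\}.
\]
\end{enumerate}
\end{nota}

\section{Main results}\label{main}

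\subsection{The distance to the class of $\Lambda$-admissible subspaces}

\begin{teo}\label{T1}
In the setting of Notation \ref{nota}, let $\cT\subset\K^n$ be any subspace with $\dim\cT\ge h$.
\begin{enumerate}
\item There is $\cS\in\adm(A)$ with $\theta_i(\cS,\cT)\le\gamma_i$ for all $1\le i\le h$. Hence, for every u.i.n.,
\begin{equation}\label{new}
d(\adm(A),\cT)\le\|\sin\gamma\|\le\|(\sin\alpha_1,\dots,\sin\alpha_j,\sin\beta_{j+1},\dots,\sin\beta_h)\|.
\end{equation}
\item For each $1\le i\le h$,
\[
\min_{\cS\in\adm(A)}\theta_i(\cS,\cT)=\max\{\alpha_{i-h+j},\ \beta_i\}.
\]
In particular $d_\op(\adm(A),\cT)=\max\{\sin\alpha_j,\sin\beta_h\}$, and the subspace in item 1 attains this distance.
\end{enumerate}
\end{teo}
\begin{proof} Given in Section \ref{P1}. \end{proof}

\begin{rem}[Comparison with \eqref{old}]
By the triangle inequality, the last term of \eqref{new} never exceeds the right-hand side of \eqref{old}. By item 2, both $\|\sin\alpha\|$ and $\|(\sin\beta_i)_{i\le h}\|$ are lower bounds for the distance; for $t=h$ this was noted in \cite[Remark 4.3]{AM}. Therefore
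\[
\tfrac12\|\sin\gamma\|\le d(\adm(A),\cT)\le\|\sin\gamma\|
\]
for every u.i.n. and every $\cT$ with $t\ge h$. In contrast, \eqref{old} is not accurate up to any constant factor once $t>h$ is allowed (Example \ref{ex2}). Since item 1 bounds each angle, it also applies to the tangents and to the geodesic distance.
\end{rem}

The next theorem gives conditions under which nothing better than $\gamma$ can be deduced from $\alpha$ and $\beta$.

\begin{teo}\label{T2}
In the setting of Notation \ref{nota}, assume that $\alpha_j\le\beta_{h+1}$. There is a subspace $\cT'$ with $\dim\cT'=t$, $\theta(\cX_j,\cT')=\alpha$ and $\theta(\cX_k,\cT')=\beta$, which has the following properties.
\begin{enumerate}
\item If $\max\{\alpha_j,\beta_h\}<\beta_{h+1}$, then every $\cS\in\adm(A)$ with $\theta(\cS,\cT')\le\gamma$ satisfies $\theta(\cS,\cT')=\gamma$.
\item If $\sin\alpha_j+\sin\beta_h\le\sin\beta_{h+1}$, then $d(\adm(A),\cT')=\|\sin\gamma\|$ for every u.i.n.
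\end{enumerate}
\end{teo}
\begin{proof} Given in Section \ref{P2}. \end{proof}

\begin{rem}[On the hypotheses]
If $t=h$, then $\beta_{h+1}=\pi/2$ and the assumption $\alpha_j\le\beta_{h+1}$ is automatic. The hypothesis of item 1 then says that $d_\op(\adm(A),\cT)<1$. That of item 2 says that the bound \eqref{old} is at most $1$ in the operator norm. Example \ref{ex1} shows that the threshold in item 2 cannot be raised in general. Beyond this threshold \eqref{new} remains valid, but we do not determine the worst case for general norms.
\end{rem}

\subsection{Approximation by iterative methods}

Let $\cW\subset\K^n$ have dimension $r$, where $h\le r\le n-k$. For $m\in\{j,k\}$ and $0\le i\le\min\{m,h\}$, let $\omega_{m,i}$ be the tangent of the largest principal angle between $\cW$ and the $r$-dimensional subspace
\[
\cX_{m,i}=\spn\{x_1,\dots,x_i,\ x_{m+1},\dots,x_{m+r-i}\}.
\]
Let $\omega$ be the largest of these numbers. It is finite for generic $\cW$.

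\begin{teo}\label{T3}
In the setting of Notation \ref{nota}, let $\cW$ be as above, with $\omega<\infty$.
\begin{enumerate}
\item Let $\phi\in\K[x]$ be a polynomial with $\phi(\la_l)\ne0$ for $1\le l\le h$. Put $\varepsilon_{0,0}=0$ and
\[
\varepsilon_{m,i}=\omega_{m,i}\ \frac{\max_{l>m+r-i}|\phi(\la_l)|}{\min_{1\le l\le i}|\phi(\la_l)|}\qquad(i\ge1).
\]
Then $\dim\phi(A)\cW\ge h$ and, for every u.i.n.,
\[
d(\adm(A),\phi(A)\cW)\le\|(\varepsilon_{j,1},\dots,\varepsilon_{j,j},\varepsilon_{k,j+1},\dots,\varepsilon_{k,h})\|.
\]
Moreover, $d_\op(\adm(A),\phi(A)\cW)\le\max\{\varepsilon_{j,j},\varepsilon_{k,h}\}$.
\item Let $A$ be positive semidefinite, and put $\vartheta_q=\arcsin d_\op(\adm(A),A^q\cW)$. Then, for all $q\ge1$,
\[
\omega^{-1}\rho^{\,q}\le\tan\vartheta_q\le\omega\,\rho^{\,q},\qquad\text{where}\quad
\rho=\max\Big\{\frac{\la_{r+1}}{\la_j},\ \frac{\la_{k+r-h+1}}{\la_h}\Big\}.
\]
\end{enumerate}
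\end{teo}
\begin{proof} Given in Section \ref{P3}. \end{proof}

\begin{rem}\label{rates}
For $A\ge0$ and $r<k$, the best rate provided by \cite[Theorem 4.4]{AM} is
\[
\rho'=\min_{p_1+p_2\le r-h}\ \max\Big\{\frac{\la_{j+p_1+1}}{\la_j},\ \frac{\la_{k+p_2+1}}{\la_k}\Big\}\ \ge\ \rho,
\]
where $p_1,p_2\ge0$. There the $r-h$ extra dimensions must be shared between the two gaps. Theorem \ref{T1} lets us use all of them at each gap, and \eqref{intro2} supplies the matching lower bound. The two rates agree when $\la_{j+1}=\la_k$.

The ratio $\la_{r+1}/\la_j$ is classical \cite[Theorem 5.2]{Sa}. As in \cite{Gu,AM}, our upper bounds use vectors of $\cW$ that are orthogonal to selected eigenvectors. Entrywise asymptotics of subspace iteration for simple spectra are given in \cite{Zh}. The bounds in item 1 also hold for any block Krylov space that contains $\phi(A)\cW$.
\end{rem}

\subsection{Residual bounds for the Rayleigh--Ritz method}

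\begin{teo}\label{T4}
In the setting of Notation \ref{nota}, let $Y\in\K^{n\times h}$ have orthonormal columns and let $\widehat\la_1\ge\dots\ge\widehat\la_h$ be real. Put $R=AY-Y\diag(\widehat\la_1,\dots,\widehat\la_h)$, and let $R'$ consist of the first $j$ columns of $R$. Assume that
\[
g_1=\widehat\la_j-\la_{j+1}>0\qquad\text{and}\qquad g_2=\widehat\la_h-\la_{k+1}>0,
\]
where $g_1=\infty$ if $j=0$. Then, for every u.i.n.,
\begin{align}
d(\adm(A),\Ran Y)&\le\Big\|\Big(\frac{\sigma_1(R')}{g_1},\dots,\frac{\sigma_j(R')}{g_1},\frac{\sigma_1(R)}{g_2},\dots,\frac{\sigma_{h-j}(R)}{g_2}\Big)\Big\|,\label{rr1}\\
d(\adm(A),\Ran Y)&\le\frac{\|R\|}{\min\{g_1,g_2\}}.\label{rr2}
\end{align}
\end{teo}
\begin{proof} Given in Section \ref{P4}. \end{proof}

\begin{rem}
Suppose that $Y$ and the $\widehat\la_i$ are the leading $h$ Ritz vectors and values from a trial subspace, and that $g_1,g_2>0$. The first bound of \cite[Theorem 4.8]{AM} is then $\|R'\|/g_1+\|R\|/g_2$. The bound \eqref{rr1} is never larger, and in the operator norm it is the maximum of these two terms. The bound \eqref{rr2} has the form and the constant of the $\sin\Theta$ theorem of Davis and Kahan \cite{DK}, but needs no gap at the index $h$.
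\end{rem}

\subsection{The sensitivity of the class}

The self-adjoint matrices $B$ with eigen-gaps at $j$ and $k$ form an open set. For such $B$ and $m\in\{j,k\}$, let $P_m(B)$ be the projection onto the dominant eigenspace of dimension $m$. Given a u.i.n., let $d_H$ be the Hausdorff distance induced by $\|\sin\Theta(\cdot,\cdot)\|$. The condition number introduced in \cite[Section 4.4]{AM} is
\[
\kappa(A)=\limsup_{B\to A}\frac{d_H(\adm(A),\adm(B))}{\|A-B\|}.
\]

\begin{teo}\label{T5}
In the setting of Notation \ref{nota}, put $g=\min\{\la_j-\la_{j+1},\ \la_k-\la_{k+1}\}$.
\begin{enumerate}
\item In the operator norm, every $B$ as above satisfies
\[
d_H(\adm(A),\adm(B))=\max_{m\in\{j,k\}}\|P_m(A)-P_m(B)\|_\op .
\]
\item For every u.i.n., $\kappa(A)\le1/g$. For the Schatten $p$-norm, $1\le p\le\infty$, we have $\kappa(A)=2^{-1/p}/g$.
\end{enumerate}
\end{teo}
\begin{proof} Given in Section \ref{P5}. \end{proof}

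The bound in \cite[Theorem 4.12]{AM} is $(\la_j-\la_{j+1})^{-1}+(\la_k-\la_{k+1})^{-1}$. By item 2, it is never attained when $j\ge1$.

\section{Examples}\label{examples}

\begin{exa}\label{ex1}
Let $(j,h,k)=(1,2,3)$, let $0<\varphi,\psi<\pi/2$, and put
\[
\cT=\spn\{\cos\varphi\,x_1+\sin\varphi\,x_3,\ \cos\psi\,x_2+\sin\psi\,x_4\}.
\]
Then $\alpha_1=\varphi$, $\beta=(0,\psi,\pi/2)$ and $\gamma=(\varphi,\psi)^\uparrow=\theta(\cX_2,\cT)$. The operator-norm distance is $\max\{\sin\varphi,\sin\psi\}$, while \eqref{old} gives $\sin\varphi+\sin\psi$.

The only admissible subspace that meets $\cT$ non-trivially is $\cS_0=\spn\{x_1,x_3\}$, and $\theta(\cS_0,\cT)=(0,\pi/2)$. So the minima in item 2 of Theorem \ref{T1} need not be attained by a common subspace.

For a unit vector $v=v_2x_2+v_3x_3$, the squared Frobenius distance from $\spn\{x_1,v\}$ to $\cT$ is $\sin^2\varphi+|v_2|^2\sin^2\psi+|v_3|^2\cos^2\varphi$. If $\varphi+\psi>\pi/2$, the unique Frobenius minimizer is therefore $\cS_0$, which violates \eqref{intro1}.

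Finally, any $\cT'$ with the same $\alpha$ and $\beta$ meets $\cX_3$ non-trivially, and hence meets some admissible subspace. Its trace-norm distance to the class is at most $1$. So the conclusion of item 2 of Theorem \ref{T2} fails as soon as $\sin\varphi+\sin\psi>1$.
\end{exa}

\begin{exa}\label{ex2}
Let $\cT=\cX_h\oplus\spn\{x_k+x_{k+1}\}$. Then $\gamma=0$ and the distance is $0$. The bound \eqref{old} equals $1/\sqrt2$ in the operator norm.
\end{exa}

\begin{exa}
Take the dimensions $(j,h,r,k,n)=(5,10,20,30,3000)$ used in the experiments of \cite{AM}, but with the geometric spectrum $\la_l=s^l$, where $0<s<1$. The rate of Remark \ref{rates} is $\rho'=s^{6}$. The exact rate is $\rho=s^{16}$.
\end{exa}

\section{Proofs of the main results}\label{proofs}

In Sections \ref{P1} and \ref{P2} we write
\[
\cK=\cX_k,\quad M=(I-P_\cT)_\cK,\quad a=\sin^2\alpha,\quad b=\sin^2\beta,\quad c=\sin^2\gamma,\quad w=h-j,\quad u=k-h.
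\]
For $\cV\subset\cK$ we abbreviate $\mu(M_\cV)$ to $\mu(\cV)$. By \eqref{angles}, $\mu(\cV)=\sin^2\theta(\cV,\cT)$. In particular $\mu(\cX_j)=a$ and $\mu(\cK)=b$.

\subsection{Proof of Theorem \ref{T1}}\label{P1}

For $\tau\in\R$ consider the form $[x,y]_\tau=\langle(M-\tau I)x,y\rangle$ on $\cK$. Call a subspace \emph{$\tau$-negative} if this form is negative definite on it. The largest dimension of a $\tau$-negative subspace of $\cV$ is
\[
\nu_\tau(\cV)=\#\{i:\mu_i(\cV)<\tau\}.
\]

\begin{lem}\label{inertia}
Let $\cE\subset\cK$, and suppose that $\tau$ is not an entry of $\mu(\cE)$. There is a $\tau$-negative subspace $\cV\subset\cK$ of dimension $\nu_\tau(\cK)-\nu_\tau(\cE)$ such that $\cV\cap\cE=\{0\}$ and $[\cV,\cE]_\tau=0$.
\end{lem}
\begin{proof}
The form is non-degenerate on $\cE$. Hence $\cK$ is the direct sum of $\cE$ and $\cL=\{v\in\cK:[v,\cE]_\tau=0\}$. By Sylvester's law of inertia, $\nu_\tau(\cK)=\nu_\tau(\cE)+\nu_\tau(\cL)$. Take for $\cV$ a $\tau$-negative subspace of $\cL$ of largest dimension.
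\end{proof}

The next lemma is the key step.

\begin{lem}\label{step}
Let $\cE\subset\cK$ have dimension $l<k$. There is a subspace $\cS$ of dimension $l+1$ such that $\cE\subset\cS\subset\cK$ and
\[
\mu(\cS)\le(\mu(\cE),b_{l+1})^\uparrow .
\]
\end{lem}
\begin{proof}
Fix $\tau>b_{l+1}$ that is not an entry of $\mu(\cE)$. Write $\cE=\cE_-\oplus\cE_+$, where $\cE_-$ and $\cE_+$ are the spectral subspaces of $M_\cE$ for the eigenvalues below and above $\tau$. Put $p=\dim\cE_-$.

Since $\nu_\tau(\cK)\ge l+1$, the subspace $\cV$ of Lemma \ref{inertia} satisfies
\[
\dim\cV\ge l+1-p>\dim\cE_+ .
\]
So there is a non-zero $v\in\cV$ with $v\perp\cE_+$. We also have $[v,\cE_+]_\tau=0$, and therefore $Mv\perp\cE_+$.

Put $\cS_-=\cE_-+\K v$ and $\cS_\tau=\cS_-\oplus\cE_+$. Then $\dim\cS_\tau=l+1$, because $v\notin\cE$. Both $\cS_-$ and $M\cS_-$ are orthogonal to $\cE_+$, so
\[
M_{\cS_\tau}=M_{\cS_-}\oplus M_{\cE_+}.
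\]
The subspaces $\cE_-$ and $\K v$ are $\tau$-negative, and $[v,\cE_-]_\tau=0$. Hence $\cS_-$ is $\tau$-negative, that is, $\mu_{p+1}(\cS_-)<\tau$. By interlacing, $\mu_i(\cS_-)\le\mu_i(\cE_-)$ for $i\le p$. Altogether,
\[
\mu(\cS_\tau)\le(\mu(\cE_-),\tau,\mu(\cE_+))=(\mu(\cE),\tau)^\uparrow .
\]
The $(l+1)$-dimensional subspaces between $\cE$ and $\cK$ form a compact set on which $\mu$ is continuous. Any limit point of $\cS_\tau$ as $\tau\downarrow b_{l+1}$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
1. Apply Lemma \ref{step} repeatedly, starting from $\cS_j=\cX_j$. This gives subspaces $\cS_j\subset\dots\subset\cS_h\subset\cK$ with $\dim\cS_l=l$ and $\mu(\cS_{l+1})\le(\mu(\cS_l),b_{l+1})^\uparrow$. Rearrangement preserves entrywise inequalities. By induction, the admissible subspace $\cS=\cS_h$ satisfies
\[
\mu(\cS)\le(a_1,\dots,a_j,b_{j+1},\dots,b_h)^\uparrow=\sin^2\eta .
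\]
Interlacing for $\cS\subset\cK$ gives $\mu_i(\cS)\le b_{i+u}$. Thus $\mu(\cS)\le c$, and \eqref{new} follows.

2. Let $\cS$ be admissible. Interlacing for $\cX_j\subset\cS$ and for $\cS\subset\cK$ gives $\mu_i(\cS)\ge\max\{a_{i-w},b_i\}$.

Conversely, let $\tau>\max\{a_{i-w},b_i\}$ be different from all entries of $a$, and put $p=\nu_\tau(\cX_j)$. Then $p\ge i-w$ and $\nu_\tau(\cK)\ge i$. Take $\cV$ from Lemma \ref{inertia} with $\cE=\cX_j$, and choose $\cV'\subset\cV$ of dimension $\max\{i-p,0\}\le w$. Some admissible $\cS$ contains $\cX_j+\cV'$. The sum of $\cV'$ and a $p$-dimensional $\tau$-negative subspace of $\cX_j$ is $\tau$-negative and has dimension at least $i$. Hence $\mu_i(\cS)<\tau$. Letting $\tau$ decrease and using compactness, we obtain the formula for the minimum.

The last assertion is the case $i=h$, together with $\gamma_h\le\eta_h=\max\{\alpha_j,\beta_h\}$.
\end{proof}

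\subsection{Proof of Theorem \ref{T2}}\label{P2}

We first find a subspace of $\cK$ that has the same Ritz values as $\cX_j$ and for which the problem splits into two parts.

\begin{lem}\label{split}
Assume that $a_j\le b_{h+1}$. There are $M$-invariant subspaces with $\cK=\cK_1\oplus\cK_2$, and subspaces $\cE_1\subset\cK_1$ and $\cE_2\subset\cK_2$, such that:
\begin{enumerate}
\item[(i)] $\mu(\cE_1\oplus\cE_2)=a$ and $\mu(\cE_1\oplus\cK_2)=c$;
\item[(ii)] $\dim\cK_1=\dim\cE_1+u$, and the $u$ largest eigenvalues of $M_{\cK_1}$ are $b_{h+1},\dots,b_k$;
\item[(iii)] the other eigenvalues of $M_{\cK_1}$, and all eigenvalues of $M_{\cK_2}$, are at most $b_h$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $b'=(b_1,\dots,b_h)$. For $\tau<b_{h+1}$ we have $N_b(\tau)=N_{b'}(\tau)+u$. For $\tau\ge b_{h+1}$ we have $N_a(\tau)=N_{b'}(\tau)=0$. Theorem \ref{FP} gives $0\le N_b-N_a\le u+w$. In both ranges of $\tau$ it follows that
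\begin{equation}\label{count1}
N_a\le N_{b'}+u\qquad\text{and}\qquad N_{b'}\le N_a+w .
\end{equation}
The vector $c$ is the entrywise minimum of two non-decreasing vectors, whose counting functions are $N_a+\min\{N_{b'},w\}\le h$ and $\min\{N_b,h\}$. So $N_c=\min\{N_a+N_{b'},N_a+w,N_b\}$. Considering the same two ranges of $\tau$, we get
\begin{equation}\label{count2}
N_c=\Gamma(N_a,N_{b'}),\qquad\text{where}\quad\Gamma(x,y)=\min\{x+y,\ x+w,\ y+u\}.
\end{equation}

Read the $j+h$ entries of $a$ and $b'$ one at a time in non-increasing order, breaking ties arbitrarily. Let $x$ and $y$ count the entries of $a$ and of $b'$ read so far. The value $\Gamma(x,y)$ starts at $0$ and increases by $0$ or $1$ at each step. Mark the entry just read if the value increases. Let $a^{(1)}$ and $a^{(2)}$ be the marked and the unmarked entries of $a$. Let $b^{(2)}$ and $b^{(1)}$ be the marked and the unmarked entries of $b'$.

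The number of marked entries greater than $\tau$ is $\Gamma(N_a(\tau),N_{b'}(\tau))$. By \eqref{count2}, $N_{a^{(1)}}+N_{b^{(2)}}=N_c$, and so $(a^{(1)},b^{(2)})^\uparrow=c$. Moreover, by \eqref{count1},
\begin{align*}
N_{a^{(1)}}-N_{b^{(1)}}&=N_c-N_{b'}=\min\{N_a,\ N_a+w-N_{b'},\ u\}\in[0,u],\\
N_{b^{(2)}}-N_{a^{(2)}}&=N_c-N_{a}=\min\{N_{b'},\ w,\ N_{b'}+u-N_a\}\in[0,w].
\end{align*}
Evaluating at $\tau<0$ shows that $a^{(1)}$ and $b^{(1)}$ have the same length, and that $b^{(2)}$ has $w$ more entries than $a^{(2)}$.

Partition an orthonormal eigenbasis of $M$ so that $\cK=\cK_1\oplus\cK_2$, where $M_{\cK_1}$ has the eigenvalue list $z=(b^{(1)},b_{h+1},\dots,b_k)$ and $M_{\cK_2}$ has the list $b^{(2)}$. For $\tau<b_{h+1}$ we have
\[
N_z-N_{a^{(1)}}=u+N_{b^{(1)}}-N_{a^{(1)}}\in[0,u].
\]
For $\tau\ge b_{h+1}$ we have $N_{a^{(1)}}=0$ and $N_z\le u$. Theorem \ref{FP} therefore provides $\cE_1\subset\cK_1$ with Ritz values $a^{(1)}$. It also provides $\cE_2\subset\cK_2$ with Ritz values $a^{(2)}$. Since $\cK_1$ and $\cK_2$ are invariant, (i)--(iii) follow.
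\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take the subspaces of Lemma \ref{split}, and put $\cE=\cE_1\oplus\cE_2$ and $\cF=\cK_1\ominus\cE_1$. Then $\dim\cE=j$ and $\dim\cF=u$. Choose a unitary $U\in\K^{n\times n}$ with $U\cK=\cK$ and $U\cE=\cX_j$, and let $\cT'=U\cT$. Then $\theta(\cX_k,\cT')=\beta$ and $\theta(\cX_j,\cT')=\theta(\cE,\cT)=\alpha$.

The admissible subspaces are those of the form $U\cS$ with $\cE\subset\cS\subset\cK$ and $\dim\cS=h$. They satisfy $\sin^2\theta(U\cS,\cT')=\mu(\cS)$. Fix such an $\cS$. Since $\dim\cE_1+\dim\cK_2=h$, we can write
\[
\cS=\cE_1\oplus\cD,\qquad\text{with}\quad\cD\subset\cF\oplus\cK_2\quad\text{and}\quad\dim\cD=\dim\cK_2 .
\]

\emph{Item 1.} Suppose that $\mu(\cS)\le c$. Choose $\tau$ with $\max\{a_j,b_h\}<\tau<b_{h+1}$, and put $L=\tau I-M$. Then $L_{\cE_1}$, $L_{\cK_2}$ and $L_\cS$ are positive definite. By (ii), $L_{\cK_1}$ has $u$ negative eigenvalues. So its Schur complement $C=L_{\cK_1}/\cE_1$ is negative definite on $\cF$.

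Let $V:\cD\to\cK_2$ be the restriction of $P_{\cK_2}$. Then
\[
0<L_\cS/\cE_1=(C\oplus L_{\cK_2})_\cD\le V^*L_{\cK_2}V .
\]
As $V$ is a contraction between spaces of equal dimension, $\det(L_\cS/\cE_1)\le\det L_{\cK_2}$. Using (i), we obtain
\[
\prod_{i=1}^h(\tau-\mu_i(\cS))=\det L_\cS\le\det L_{\cE_1}\det L_{\cK_2}=\prod_{i=1}^h(\tau-c_i).
\]
But $\tau-\mu_i(\cS)\ge\tau-c_i>0$ for every $i$. Hence $\mu(\cS)=c$.

\emph{Item 2.} By Theorem \ref{T1} applied to $\cT'$, it is enough to prove that $\sqrt c\prec_w\sqrt{\mu(\cS)}$. Write $a_*=a_j$ and $b_*=b_{h+1}$. We may assume $b_*>0$, since otherwise $c=0$.

Fix $1\le\ell\le h$. By (i), there are an $M_{\cE_1}$-invariant subspace $\cE'\subset\cE_1$ and an $M$-invariant subspace $\cK'\subset\cK_2$ such that $\mu(\cE')$ and $\mu(\cK')$ together consist of the $\ell$ largest entries of $c$. Put $q=\dim\cK'$. The subspace $\cF\oplus\cK'$ has codimension $\dim\cD-q$ in $\cF\oplus\cK_2$. So we can choose $\cD'\subset\cD\cap(\cF\oplus\cK')$ of dimension $q$.

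The subspace $\cS'=\cE'\oplus\cD'\subset\cS$ has dimension $\ell$. By interlacing, the sum of the $\ell$ largest entries of $\sqrt{\mu(\cS)}$ is at least $\tr(M_{\cS'})^{1/2}$. It therefore suffices to show that
\begin{equation}\label{goal}
\tr(M_{\cS'})^{1/2}\ge\tr(M_{\cE'})^{1/2}+\tr(M_{\cK'})^{1/2}.
\end{equation}
We do this by comparing determinants and then integrating.

Let $P$ be the orthogonal projection of $\cK_1$ onto the span of $u$ orthonormal eigenvectors for $b_{h+1},\dots,b_k$. Then $M_{\cK_1}\ge b_*P$. Hence $|Pe|^2\le(a_*/b_*)|e|^2$ for all $e\in\cE_1$. The projections $P$ and $P_\cF$ of $\cK_1$ have the same rank, so $\|(I-P)P_\cF\|_\op=\|P(I-P_\cF)\|_\op$. Consequently
\[
|(I-P)f|^2\le(a_*/b_*)|f|^2\qquad(f\in\cF).
\]
For $x>0$, now put $L=I+x^{-2}M$. For $f\in\cF$ we have
\[
\langle L^{-1}f,f\rangle\le|(I-P)f|^2+\frac{x^2|Pf|^2}{x^2+b_*}
=\frac{x^2|f|^2+b_*|(I-P)f|^2}{x^2+b_*}\le\frac{x^2+a_*}{x^2+b_*}\,|f|^2 .
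\]
For $e\in\cE_1$, the Cauchy--Schwarz inequality gives
\[
|f|^4=|\langle e+f,f\rangle|^2\le\langle L(e+f),e+f\rangle\,\langle L^{-1}f,f\rangle .
\]
Since $\cK_1$ and $\cK_2$ are invariant, the last two inequalities show that, for $e\in\cE'$, $f\in\cF$ and $v\in\cK'$,
\[
\langle L(e+f+v),e+f+v\rangle\ge\frac{x^2+b_*}{x^2+a_*}\,|f|^2+\langle Lv,v\rangle .
\]
By \eqref{schur}, this implies $L_{\cS'}/\cE'\ge G_{\cD'}$, where
\[
G=\frac{x^2+b_*}{x^2+a_*}\,I_\cF\ \oplus\ L_{\cK'}\qquad\text{on }\cF\oplus\cK' .
\]
Let $v_1,\dots,v_q$ be an orthonormal eigenbasis of $G_{\cD'}$. By the concavity of the logarithm,
\[
\log\det G_{\cD'}=\sum_i\log\langle Gv_i,v_i\rangle\ge\sum_i\langle(\log G)v_i,v_i\rangle=\tr(\log G)_{\cD'} .
\]
Hence, for every $x>0$,
\[
\log\det L_{\cS'}\ge\log\det L_{\cE'}+\tr(\log G)_{\cD'} .
\]
The subspaces here do not depend on $x$. Integrate over $x\in(0,\infty)$, using $\int_0^\infty\log(1+s/x^2)\,dx=\pi\sqrt s$ for $s\ge0$. The result is
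\[
\tr(M_{\cS'})^{1/2}\ge\tr(M_{\cE'})^{1/2}+\tr Q_{\cD'},\qquad\text{where}\quad
Q=(\sqrt{b_*}-\sqrt{a_*})\,I_\cF\oplus(M_{\cK'})^{1/2}.
\]
By hypothesis, $\sqrt{b_*}-\sqrt{a_*}\ge\sqrt{b_h}$. So, by (iii), the $q$ smallest eigenvalues of $Q$ are those of $(M_{\cK'})^{1/2}$. Interlacing gives $\tr Q_{\cD'}\ge\tr(M_{\cK'})^{1/2}$, which proves \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{P3}

\begin{proof}
Write $P_l=P_{\cX_l}$, $P_{m,i}=P_{\cX_{m,i}}$ and $\cT=\phi(A)\cW$. By the definition of $\omega_{m,i}$,
\begin{equation}\label{omega}
|(I-P_{m,i})y|\le\omega_{m,i}\,|P_{m,i}y|\qquad(y\in\cW).
\end{equation}
In particular, $P_{m,i}$ is injective on $\cW$. For $1\le i\le\min\{m,\dim\cT\}$, the Courant--Fischer theorem gives
\begin{equation}\label{minmax}
\tan\theta_i(\cX_m,\cT)=\min_{\substack{\cV\subset\cT\\ \dim\cV=i}}\ \max_{0\ne v\in\cV}\ \frac{|(I-P_m)v|}{|P_mv|}.
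\end{equation}
Fix $m\in\{j,k\}$ and $1\le i\le\min\{m,h\}$.

1. Choose an $i$-dimensional subspace $\cH\subset\cW$ orthogonal to $x_{m+1},\dots,x_{m+r-i}$. For $0\ne y\in\cH$ we have $P_iy=P_{m,i}y\ne0$. Hence
\[
|P_m\phi(A)y|\ge\min_{1\le l\le i}|\phi(\la_l)|\,|P_iy|>0 .
\]
The vector $(I-P_m)y$ involves only the $x_l$ with $l>m+r-i$. So \eqref{omega} gives
\[
|(I-P_m)\phi(A)y|\le\max_{l>m+r-i}|\phi(\la_l)|\ \omega_{m,i}\,|P_iy| .
\]
The first inequality shows that $\phi(A)$ is injective on $\cH$. Taking $(m,i)=(k,h)$, we get $\dim\cT\ge h$. Taking $\cV=\phi(A)\cH$ in \eqref{minmax}, we get $\tan\theta_i(\cX_m,\cT)\le\varepsilon_{m,i}$. Item 1 now follows from Theorem \ref{T1}.

2. Let $A\ge0$ and $\phi(x)=x^q$. Since $\la_h\ge\la_k>\la_{k+1}\ge0$, the estimate just proved applies and gives
\[
\tan\theta_i(\cX_m,\cT)\le\omega\,(\la_{m+r-i+1}/\la_i)^q .
\]
For the reverse bound, let $\cV\subset\cT$ have dimension $i$. Write $\cV=A^q\cH$, with $\cH\subset\cW$ of dimension $i$. Choose $0\ne y\in\cH$ orthogonal to $\cX_{i-1}$. Then $A^qy$ is a non-zero vector of $\cV$.

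The vector $y'=P_{m,i-1}y$ is non-zero, and it is the component of $y$ along $x_{m+1},\dots,x_{m+r-i+1}$. By \eqref{omega}, $|P_my|\le\omega|y'|$. Therefore
\[
|P_mA^qy|\le\la_i^q\,\omega\,|y'|\qquad\text{and}\qquad|(I-P_m)A^qy|\ge\la_{m+r-i+1}^q\,|y'| .
\]
We have $\omega>0$, because $\cW$ cannot equal both $\cX_{k,h}$ and $\cX_{k,h-1}$. By \eqref{minmax},
\[
\tan\theta_i(\cX_m,\cT)\ge\omega^{-1}(\la_{m+r-i+1}/\la_i)^q .
\]
Theorem \ref{T1} gives $\vartheta_q=\max\{\alpha_j,\beta_h\}$. To conclude, use the two bounds with $(m,i)=(k,h)$ and, if $j\ge1$, with $(m,i)=(j,j)$.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}\label{P4}

The following lemma is a standard instance of the Fourier method of Bhatia, Davis and McIntosh \cite{BDM}.

\begin{lem}\label{mult}
Let $\xi_l$ and $\zeta_i$ be real numbers. For every matrix $C$, every u.i.n. and all $s,g>0$,
\[
\big\|\,[\,e^{-s|\xi_l-\zeta_i|}\,C_{li}\,]\,\big\|\le\|C\|\qquad\text{and}\qquad
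\Big\|\,\Big[\frac{C_{li}}{g+|\xi_l-\zeta_i|}\Big]\,\Big\|\le\frac{\|C\|}{g}.
\]
\end{lem}
\begin{proof}
A u.i.n. depends only on singular values, so we may work over $\C$. We have
\[
e^{-s|x|}=\int_\R e^{\mathrm i sxy}\,\frac{dy}{\pi(1+y^2)} .
\]
The first matrix is therefore an average of matrices $DCD'$, with $D$ and $D'$ diagonal and unitary. This proves the first inequality. The second matrix is the integral of the first against $e^{-sg}\,ds$ over $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
We may assume that $x_1,\dots,x_n$ is the standard basis. Then $R_{li}=(\la_l-\widehat\la_i)Y_{li}$. For $g>0$ define $Z^{(g)}\in\K^{n\times h}$ by
\[
Z^{(g)}_{li}=\frac{-R_{li}}{g+|\widehat\la_i-g-\la_l|}.
\]
Lemma \ref{mult} gives $\|Z^{(g)}\|\le\|R\|/g$. In the same way, the matrix formed by the first $j$ columns of $Z^{(g)}$ has norm at most $\|R'\|/g$. Moreover,
\begin{equation}\label{agree}
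Z^{(g)}_{li}=Y_{li}\qquad\text{whenever}\quad\widehat\la_i-\la_l\ge g .
\end{equation}

Let $\cT=\Ran Y$. By \eqref{agree}, the rows $l>k$ of $Y$ and $Z^{(g_2)}$ coincide. So $\|(\sin\beta_i)_{i\le h}\|\le\|R\|/g_2$ for every u.i.n. Keeping the $h-j$ largest entries on each side, we get
\[
(\sin\beta_{j+1},\dots,\sin\beta_h)\prec_w(\sigma_1(R),\dots,\sigma_{h-j}(R))/g_2 .
\]
If $j\ge1$, let $Y'$ consist of the first $j$ columns of $Y$. Its rows $l>j$ coincide with the corresponding block of $Z^{(g_1)}$. Hence
\[
\sin\alpha\le\sin\theta(\cX_j,\Ran Y')\prec_w(\sigma_1(R'),\dots,\sigma_j(R'))/g_1 .
\]
Concatenation preserves $\prec_w$, so \eqref{new} gives \eqref{rr1}.

Now let $Z=Z^{(g)}$ with $g=\min\{g_1,g_2\}$. By \eqref{agree}, the first $j$ columns of $Y-Z$ lie in $\cX_j$, and the other $h-j$ columns lie in $\cX_k$. So some admissible $\cS$ contains $\Ran(Y-Z)$. For this subspace,
\[
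\|\sin\Theta(\cS,\cT)\|=\|(I-P_\cS)Y\|=\|(I-P_\cS)Z\|\le\|R\|/g .
\]
This proves \eqref{rr2}.
\end{proof}

\subsection{Proof of Theorem \ref{T5}}\label{P5}

\begin{proof}[Proof of item 1]
Let $\cX_j'\subset\cX_k'$ be the dominant eigenspaces of $B$, and put $s_m=\|P_m(A)-P_m(B)\|_\op$. For $\cS'\in\adm(B)$, Theorem \ref{T1} gives
\[
d_\op(\adm(A),\cS')=\max\{\|(I-P_{\cS'})P_{\cX_j}\|_\op,\ \|(I-P_{\cX_k})P_{\cS'}\|_\op\}.
\]
Since $\cX_j'\subset\cS'\subset\cX_k'$, the two terms are at most $s_j$ and $s_k$, respectively. We show that each of these values is reached by some $\cS'$.

If $j\ge1$, take a unit vector $e\in\cX_j$ at distance $s_j$ from $\cX_j'$. Since $h-j\le k-j-1$, there is an $(h-j)$-dimensional subspace $\cD\subset\cX_k'\ominus\cX_j'$ orthogonal to $e$. Then $e$ is at distance $s_j$ from $\cS'=\cX_j'\oplus\cD$.

Next take a unit vector $y\in\cX_k'$ at distance $s_k$ from $\cX_k$. Since $h>j$, some $\cS'\in\adm(B)$ contains $y$. For this $\cS'$ the second term equals $s_k$.

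The supremum over $\cS'$ is therefore $\max\{s_j,s_k\}$. This expression is symmetric in $A$ and $B$, so it is the Hausdorff distance.
\end{proof}

\begin{proof}[Proof of item 2]
We may assume that $x_1,\dots,x_n$ is the standard basis. Let $B=A+H$, with $\epsilon=\|H\|_\op$ small. The constants in the $O$-terms below depend only on $A$ and on the norm.

Split the indices into the blocks $\{1,\dots,j\}$, $\{j+1,\dots,k\}$ and $\{k+1,\dots,n\}$. On these blocks let $\xi_l$ equal $\la_l-g$, $\la_l$ and $\la_l+g$, respectively. By the definition of $g$, the sequence $(\xi_l)$ is non-increasing. Let $\Sigma$ be the diagonal matrix equal to $1$, $-1$ and $1$ on the three blocks. Put $\Phi_s(C)=[e^{-s|\xi_l-\xi_i|}C_{li}]$, and define the self-adjoint matrix
\[
Z=\int_0^\infty e^{-sg}\,\Phi_s\Big(\frac{1+e^{-sg}}2\,H-\frac{1-e^{-sg}}2\,\Sigma H\Sigma\Big)\,ds .
\]
By Lemma \ref{mult}, $\|Z\|\le\|H\|/g$ for every u.i.n. If $l$ and $i$ lie in adjacent blocks, then $Z_{li}=H_{li}/(g+|\xi_l-\xi_i|)$. If one lies in the first block and the other in the third, then $Z_{li}=H_{li}/(2g+|\xi_l-\xi_i|)$. Thus
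\begin{equation}\label{Z}
Z_{li}=\frac{H_{li}}{|\la_l-\la_i|}\qquad\text{whenever $l$ and $i$ lie in different blocks}.
\end{equation}

For a subspace $\cV$ put $\Delta_\cV=(I-P_\cV)ZP_\cV+P_\cV Z(I-P_\cV)$. Insert the expansion
\[
(z-B)^{-1}=(z-A)^{-1}+(z-A)^{-1}H(z-A)^{-1}+O(\epsilon^2)
\]
into the contour integral for $P_m(B)$. Computing residues and using \eqref{Z}, we get
\begin{equation}\label{first1}
P_m(B)=P_{\cX_m}+\Delta_{\cX_m}+O(\epsilon^2)\qquad(m=j,k).
\end{equation}
Let the columns of $V$ be an orthonormal basis of $\cV$, and put $W=(I+Z)V$. Expanding $W(W^*W)^{-1}W^*$ gives, uniformly in $\cV$,
\begin{equation}\label{first2}
P_{(I+Z)\cV}=P_\cV+\Delta_\cV+O(\epsilon^2).
\end{equation}

The map $\cS\mapsto(I+Z)\cS$ sends $\adm(A)$ onto the class $\Omega$ of all $h$-dimensional subspaces between $(I+Z)\cX_j$ and $(I+Z)\cX_k$. This is the admissible class of the matrix $P_{(I+Z)\cX_j}+P_{(I+Z)\cX_k}$. Item 1, together with \eqref{first1}, \eqref{first2} and the equivalence of norms, gives $d_H(\Omega,\adm(B))=O(\epsilon^2)$. By \eqref{first2} we also have
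\[
\|\sin\Theta(\cS,(I+Z)\cS)\|=\|(I-P_{(I+Z)\cS})P_\cS\|=\|(I-P_\cS)ZP_\cS\|+O(\epsilon^2).
\]
Therefore
\[
d_H(\adm(A),\adm(B))\le\max_{\cS\in\adm(A)}\|(I-P_\cS)ZP_\cS\|+O(\epsilon^2).
\]
Since $\|Z\|\le\|H\|/g$, this proves $\kappa(A)\le1/g$.

Now let the norm be the Schatten $p$-norm. With the unitary matrix $J=2P_\cS-I$ we have $\Delta_\cS=(Z-JZJ)/2$, so $\|\Delta_\cS\|\le\|Z\|$. The non-zero singular values of $\Delta_\cS$ are those of $(I-P_\cS)ZP_\cS$, each taken twice. Hence $\|(I-P_\cS)ZP_\cS\|\le2^{-1/p}\|H\|/g$, and $\kappa(A)\le2^{-1/p}/g$.

For the reverse inequality, choose $m\in\{j,k\}$ with $\la_m-\la_{m+1}=g$. Let $U$ be the rotation by a small angle $\varphi>0$ in the plane of $x_m$ and $x_{m+1}$, and put $B=UAU^*$. The non-zero eigenvalues of $A-B$ are $\pm g\sin\varphi$, so $\|A-B\|=2^{1/p}g\sin\varphi$. By item 1, the Hausdorff distance equals $\sin\varphi$ in the operator norm. It is therefore at least $\sin\varphi$ in the Schatten $p$-norm. Letting $\varphi\to0$ gives $\kappa(A)\ge2^{-1/p}/g$.
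\end{proof}

\end{document}
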